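# A Threshold for the Value of Disaggregation in Bounding the Probability of the Union of Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the joint probabilities of up to $m$ out of $n$ events are known, the probability of their union can be bounded by linear programs in which the events are aggregated into $s$ groups. The choice $s=1$ gives the binomial moment problem and $s=n$ gives the Boolean problem. We determine, up to constant factors, how many groups are needed for random systems of events. The union consists of $N$ elementary events, each of which belongs to each event independently, with a common probability bounded away from 0 and 1. The order $m\ge2$ is fixed. If $N\le cs^{m-1}$, then, with high probability for large $s$, an explicit subdivision into $s$ groups makes the lower and upper bounds equal, whatever the probabilities of the elementary events. If $N\ge Cs^{m-1}$, then, with high probability, a subdivision fixed in advance leaves a gap. If $N/s^{m-1}\to\infty$ and the elementary events are equally likely, this gap is asymptotically that of the binomial moment problem. In particular, the number of random vertices that span a face of the correlation polytope of order $m$ has the threshold $\Theta(n^{m-1})$.

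## 1 Introduction

In reliability theory and stochastic programming one often needs $P(A_1\cup\dots\cup A_n)$ when only intersections of at most $m$ events can be evaluated. The best bounds that these data allow come from the Boolean linear program of Hailperin (1965), which has $2^n$ columns. Computing such optimal bounds is NP-hard (Kaski, Mannila and Mohapatra (2026)). The binomial moment problem of Prékopa (1988) has only $n+1$ columns, but it keeps just one sum of probabilities of each order.

Prékopa, Vizvári, Regős and Gao (2001) proposed the following problems between these extremes. Let $\mathcal E=(E_1,\dots,E_s)$ be a subdivision of $\{1,\dots,n\}$ into nonempty groups of sizes $n_1,\dots,n_s$. Let $Z_j$ be the number of events of the $j$th group that occur. With one variable $\nu(z)$ for each point of the box $B=\prod_j\{0,\dots,n_j\}$, consider

$$
\begin{gathered}
\min(\max)\ \sum_{z\ne0}\nu(z)\\
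\text{subject to}\\
\sum_{z\in B}\prod_j\binom{z_j}{\alpha_j}\nu(z)=E\Big[\prod_j\binom{Z_j}{\alpha_j}\Big],\quad \alpha_j\ge0,\ \ \alpha_1+\dots+\alpha_s\le m,\\
\nu\ge0 .
\end{gathered}\tag{1}
$$

Denote the optimum values by $L(\mathcal E)$ and $U(\mathcal E)$. For $s=n$ this is the Boolean problem. For $s=1$ it is the binomial moment problem, whose values we denote by $L_1$ and $U_1$. We always have

$$L_1\le L(\mathcal E)\le P(A_1\cup\dots\cup A_n)\le U(\mathcal E)\le U_1 .$$

Those authors found numerically that partial disaggregation can narrow the interval considerably. Further aggregations were studied by Prékopa and Gao (2005), Boros, Scozzari, Tardella and Veneziani (2014), and Boros and Lee (2026). We ask when disaggregation pays, and how much of it is needed.

The examples in Section 4 of Prékopa et al. (2001) are specified by a 0–1 incidence matrix and a list of probabilities of elementary events. We keep this description and make the matrix random. Fix $m\ge2$ and $0<\rho\le1/2$. Let $R=(r^k_i)$ be an $N\times n$ matrix with independent 0–1 entries, where

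$$\Pr(r^k_i=1)=\rho_k\in[\rho,1-\rho].$$

We call $\rho_k$ the *density* of the row $r^k$. The sample space is $\{\omega_0,\dots,\omega_N\}$, and $A_i=\{\omega_k:k\ge1,\ r^k_i=1\}$. Thus $\omega_0$ lies outside the union. The probabilities $w_0,\dots,w_N$ of the elementary events are called *weights*, and they may be chosen after $R$. The symbols $\Pr$ and $\mathbb E$ refer to the choice of $R$ and to auxiliary randomness. Problem (1) receives only its right-hand sides, and has no knowledge of $N$ or $R$.

**Theorem 1.1** *There are $c,C>0$, depending only on $m$ and $\rho$, with the following property. Let $2\le s\le n$ and $N\le cs^{m-1}$, and let $\mathcal E$ consist of $\{1\},\dots,\{s-1\}$ and $\{s,\dots,n\}$. With probability at least $1-C/s$, for every choice of the weights,*

$$L(\mathcal E)=P(A_1\cup\dots\cup A_n)=U(\mathcal E),$$

*and, if $s=n$, problem (1) has only one feasible solution.*

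**Theorem 1.2** *For $0<\varepsilon<1$ there is $C=C(m,\rho,\varepsilon)$ with the following property. Let $n>m$, and fix any subdivision $\mathcal E$ into $s\ge2$ groups. Suppose that the rows form $J$ classes, each of constant density and of size at least $N_0\ge Cs^{m-1}$. With probability at least $1-CJ/N_0$:*

*(a) $L(\mathcal E)<U(\mathcal E)$ whenever $w_1,\dots,w_N>0$;*

*(b) $U(\mathcal E)-L(\mathcal E)\ge(1-\varepsilon)(U_1-L_1)$ whenever the weights are constant on each class.*

*If also $N_0\ge Cn\log s$, this holds simultaneously for all subdivisions into $s$ groups.*

For rows of a common density we take $J=1$ and $N_0=N$, and the two theorems match. The number of groups needed for exact bounds is then of order $N^{1/(m-1)}$, however large $n$ is. The exact program of Theorem 1.1 has $2^{s-1}(n-s+2)$ columns.

The case $s=n$ has a geometric form. The *correlation polytope of order $m$* has the vertices $(\prod_{i\in I}x_i)_{1\le|I|\le m}$, where $x\in\{0,1\}^n$.

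**Corollary 1.3** *Fix $m\ge2$ and choose $N$ of these vertices independently and uniformly. With probability tending to 1 as $n\to\infty$, they are the vertices of a simplex face if $N\le cn^{m-1}$, and they lie in no proper face if $N\ge Cn^{m-1}$.*

For arbitrary vertices, the corresponding guarantee stops at $2^m-1$ (Kahle (2010)). For $m=2$ and density $1/2$, exactness follows from the theorem of Odlyzko (1988) on spans of random sign vectors. The main contribution here is the case $m\ge3$.

Three other lines of work are close to ours.

- Linear independence of random tensor powers is well understood (see Luh (2026)). It determines the weights when the rows are known, but it does not exclude solutions with a different support. That requires a nonnegative polynomial vanishing at the rows, and sums of squares of degree at most $m$ reach only $O(n^{\lfloor m/2\rfloor})$ random rows.
- For the related nuclear norm problem of order three, Kivva and Potechin (2020) construct certificates for about $n^{3/2}$ random components.
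- In the theory of associative memories, the Hebbian polynomial of degree $m$ has local minima *near* $cn^{m-1}$ random points (Newman (1988)), and *at* $cn^{m-1}/\log n$ such points (see Krotov and Hopfield (2016)).

We need exact global minima at $cn^{m-1}$ random points, which to our knowledge have not been obtained before. We start from a Hebbian polynomial and show that its gradient errors are dominated, in the convex order, by a matrix of independent Gaussians. We then remove the large errors in rounds, each of which uses new columns of $R$.

Section 2 fixes conventions and Section 3 gives two estimates for random tensors. Section 4 constructs the polynomial. Theorem 1.1 is proved in Section 5 and Theorem 1.2 in Section 6. Sections 7 and 8 contain an example and conclusions.

## 2 Feasible Solutions and Nonnegative Polynomials

Let $\mu$ be the distribution of $(Z_1,\dots,Z_s)$. Let $\mathcal P$ be the space of functions on $B$ given by polynomials of degree at most $m$. A nonnegative measure $\nu$ is feasible in (1) exactly when $\int f\,d\nu=\int f\,d\mu$ for all $f\in\mathcal P$. By Farkas' lemma, a linear functional on $\mathcal P$ that is nonnegative on the nonnegative members of $\mathcal P$ is represented by a nonnegative measure on $B$.

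We use two consequences of Jensen's inequality. The expectation of a convex function does not decrease under either of the following replacements.

**(C1)** A variable of mean zero and absolute value at most 1, independent of the other variables, is replaced by $2g$, where $g$ is standard normal. To see this, compare it first with $(\mathbb E|2g|)\operatorname{sign}g$, and then with $2g$.

**(C2)** A centered Gaussian vector is replaced by one whose covariance matrix is larger in the semidefinite order.

For nets and the standard concentration, symmetrization and contraction inequalities we refer to Vershynin (2018).

The letters $c,C$ denote positive constants that depend only on $m$ and $\rho$ and may change from line to line. In Sections 3 and 4, $n$ is large and $N\le n^{m-1}$. A quantity is *negligible* if it is $O(n^{-K})$ for every $K$, uniformly in $N$ and the densities. A statement holds *with overwhelming probability* (w.o.p.) if its failure probability is negligible. How large $n$ must be may depend on the auxiliary parameters introduced below, but $c$ and $C$ do not.

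## 3 Sums of Random Tensors

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the largest absolute entry. The norm $\|T\|$ of a tensor is the maximum of its multilinear form on unit vectors. For a matrix it is the operator norm. For an $N\times n$ matrix $W$ with rows $W_l$ put

$$\|W\|_*=\max_l|W_l|+n^{-(m-2)/2}\|W\| .$$

A random vector in $\mathbb R^n$ is *simple* if its coordinates are independent, have mean zero, and are at most $n^{-1/2}$ in absolute value. A fixed orthogonal projection of a simple vector is called *standard*. A standard vector $v$ satisfies $|v|\le1$ and $\mathbb Ee^{\langle u,v\rangle}\le e^{|u|^2/(2n)}$ for all $u$.

**Lemma 3.1** *Let $1\le d\le m$, and let $v_l^b$ ($l\le N$, $b\le d$) be independent standard vectors.*

*(a) For fixed $\sigma\in\mathbb R^N$, with probability at least $1-Ce^{-2n}$,*

$$\Big\|\sum_l\sigma_l\,v_l^1\otimes\dots\otimes v_l^d\Big\|\le C\big(n^{-(d-1)/2}|\sigma|+|\sigma|_\infty\big).$$

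*(b) The matrix with rows $v_l^1$ has norm at most $C(1+\sqrt{N/n})$ w.o.p.*

*(c) If $d=m-1$ and $W$ is fixed, then $\|\sum_lW_l\otimes v_l^1\otimes\dots\otimes v_l^{d}\|\le C\|W\|_*$ w.o.p.*

**Proof** For a standard vector $v$, a unit vector $u$ and $0\le t\le1/4$, we have

$$\mathbb Ee^{tn\langle u,v\rangle^2}\le(1-2t)^{-1/2}\le e^{2t}.$$

Assume $|\sigma|_\infty=1$, fix unit vectors $u_1,\dots,u_d$, and put $Q_j=\sum_l\sigma_l^2\prod_{b\le j}\langle v_l^b,u_b\rangle^2$. Every summand is at most 1. Given the vectors with $b<j$, the expectation of $e^{nQ_j/4}$ is therefore at most $e^{Q_{j-1}/2}$. Hence

$$Q_j\le 2Q_{j-1}/n+4K\tag{2}$$

except with probability $e^{-Kn}$.

Given the vectors with $b<d$, the value of the tensor at $(u_1,\dots,u_d)$ is subgaussian with variance parameter $Q_{d-1}/n$. Its absolute value is at most $\sqrt{2KQ_{d-1}}$, except with probability $2e^{-Kn}$. Let each $u_b$ range over a $1/(2d)$-net of size at most $(4d+1)^n$, and take $K$ large. This proves (a).

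Inequality (2), with $j=1$ and $\sigma=(1,\dots,1)$, gives (b) in the same way. For (c), apply (a) to $\sigma=Wu$ for the at most $5^n$ points $u$ of a $1/2$-net. $\square$

The next lemma is the main tool. It describes the effect that the terms with $l\ne k$ have on the value and the gradient of a sum of products at the $k$th point. The random splitting in its proof is the usual decoupling device (see Vershynin (2018), Section 6.1).

**Lemma 3.2** *Let $m\ge3$ and $\gamma>0$. Let $(a_l^b,y_l^b)$, for $l\le N$ and $b\le m$, be independent pairs of vectors in $\mathbb R^n$. Assume that $|y_l^b|\le1$, that $\prod_b|a_l^b|\le n\gamma$, and that $y_l^{m-1}$ and $y_l^m$ are simple. Assume also that*

$$\Big\|\sum_{l\in\Lambda}a_l^b\otimes a_l^{b'}\prod_{j\ne b,b'}\langle a_l^j,y_k^j\rangle\Big\|\le\gamma\tag{3}$$

*w.o.p., uniformly for each fixed $\Lambda\subset\{1,\dots,N\}$, $k\notin\Lambda$ and $b\ne b'$. Define numbers $D^0_k$ and matrices $D^1,\dots,D^m$ by*

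$$D_k^0=\sum_{l\ne k}\prod_j\langle a_l^j,y_k^j\rangle,\qquad D_k^b=\sum_{l\ne k}a_l^b\prod_{j\ne b}\langle a_l^j,y_k^j\rangle .$$

*Then the following hold w.o.p.*

*(a) $|D^b|_\infty\le\gamma n^{-1/2}\log n$ for $0\le b\le m$.*

*(b) For a given $1\le\tau\le n^{1/5}$ and each $b\ge1$, we can write $D^b=D'+D''$ with $|D'|_\infty\le C\gamma\tau n^{-1/2}$ and $\|D''\|_*\le C\gamma/\tau$.*

**Proof** Fix $b\ge1$ and choose $b'\in\{m-1,m\}$ different from $b$. We have $D_k^b=My_k^{b'}$ and $D_k^0=\langle y_k^b,My_k^{b'}\rangle$, where $M$ is the matrix in (3) for $\Lambda=\{l:l\ne k\}$. The pair $(M,y_k^b)$ is independent of $y_k^{b'}$, so Hoeffding's inequality gives (a).

For (b), first consider an $N\times n$ matrix $G$ of independent centered normal entries with variance $1/n$. Obtain $G''$ by replacing with zero all entries of absolute value at most $\tau n^{-1/2}$. The entries of $\sqrt n\,G''$ are independent, symmetric and uniformly subgaussian, with variance at most $3/\tau^2$. Apply Bernstein's inequality to each row, and to $|G''u|^2$ for $u$ in a $1/2$-net. W.o.p.,

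$$\max_k|G''_k|^2\le \frac3{\tau^2}+\frac{\log n}{\sqrt n},\qquad n\|G''\|^2\le C\Big(\frac N{\tau^2}+\sqrt{Nn}+n\Big).$$

Since $N\le n^{m-1}$, $m\ge3$ and $\tau\le n^{1/5}$, this gives $\|G''\|_*\le C_0/\tau$ for a constant $C_0$.

Let $\mathcal K$ be the symmetric convex body of all sums $D'+D''$ with $|D'|_\infty\le\tau n^{-1/2}$ and $\|D''\|_*\le C_0/\tau$. Let $\|\cdot\|_{\mathcal K}$ be its norm, and put

$$\Phi(D)=\max(\|D\|_{\mathcal K}-1,\,0).$$

The function $\Phi$ is convex and at most $\sqrt n\,|D|_\infty$. Since $\Phi(G)=0$ w.o.p., the Cauchy–Schwarz inequality shows that $\mathbb E\Phi(G)$ is negligible.

For a set $\Lambda$, define $D^\Lambda$ like $D^b$, but sum only over $l\in\Lambda$ and replace the rows $k\in\Lambda$ by zero. The average of $D^\Lambda$ over all subsets $\Lambda$ is $D^b/4$. Therefore

$$\mathbb E\Phi\big(D^b/(8\gamma)\big)\le\max_\Lambda\mathbb E\Phi\big(D^\Lambda/(2\gamma)\big).\tag{4}$$

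Fix $\Lambda$. Condition on all pairs with $l\in\Lambda$, and on the vectors $y_k^j$ with $k\notin\Lambda$ and $j\ne b'$. The remaining rows of $D^\Lambda$ are $M_ky_k^{b'}$, where the $M_k$ are fixed and the $y_k^{b'}$ are independent simple vectors.

If all $\|M_k\|\le\gamma$, then (C1) followed by (C2) bounds the conditional expectation in (4) by $\mathbb E\Phi(G)$. The opposite event has negligible probability, and $\Phi(D^\Lambda/(2\gamma))\le n^{3/2}N$ always. Hence the left side of (4) is negligible. Markov's inequality gives $D^b\in16\gamma\mathcal K$ w.o.p. $\square$

## 4 Construction of the Nonnegative Polynomial

Let $\mathbf 1$ be the all-one vector, and put

$$\mathcal C=\{0,\mathbf 1\}\cup\{r^k,\ \mathbf 1-r^k:1\le k\le N\}.$$

**Theorem 4.1** *There is $\alpha=\alpha(m,\rho)>0$ with the following property. If $2m+1$ divides $n$ and $N\le\alpha n^{m-1}$, then w.o.p. there is a polynomial $f$ of degree at most $m$ that is nonnegative on $\{0,1\}^n$, vanishes at $0,r^1,\dots,r^N$, and is positive on $\{0,1\}^n\setminus\mathcal C$.*

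**Proof for $m=2$** Let $f(x)$ be the squared distance from $x$ to the row space of $R$. We show that this space contains no 0–1 vectors other than $0$ and the rows.

Call $\lambda\in\mathbb R^N$ trivial if it is zero or a coordinate unit vector. If $\lambda$ is not trivial, its product with a random column lies outside $\{0,1\}$ with probability at least $\rho^2$. This is clear when $\lambda$ has one nonzero coordinate. If it has at least two, varying the two corresponding entries of the column gives at least three distinct values.

For each set $I$ of $N$ columns and each $x_I\in\{0,1\}^I$, select a solution of $\lambda^TR_I=x_I$ if there is one, using only the columns in $I$. When $I$ contains a column basis, $x_I$ determines $\lambda^TR$. Thus every unwanted vector arises from a selected nontrivial $\lambda$. The probability that one exists is at most $\binom nN2^N(1-\rho^2)^{n-N}$, which is exponentially small for small $\alpha$. $\square$

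For the rest of this section let $m\ge3$. We use the variable $u=(x-\frac12\mathbf 1)/\sqrt n$, and write $u^k$ for the point corresponding to $r^k$. A *form* is a polynomial $g(u)=T(u,\dots,u)$ of degree $m$, and $\|g\|$ is the least norm of a tensor $T$ representing it.

Divide the columns into $2m+1$ equal *cells*, arranged in a cycle. A *block* is the union of two consecutive cells. For a block $V$, let $\Pi_V$ be the orthogonal projection onto the vectors that are supported on $V$ and have coordinate sum zero. Let $y_l$ be the restriction of $(r^l-\rho_l\mathbf 1)/\sqrt n$ to $V$, and put

$$v_l=\Pi_Vu^l=\Pi_Vy_l,\qquad \lambda_l=\frac{2\rho_l(1-\rho_l)}{2m+1}.$$

The vector $y_l$ is simple and $v_l$ is standard. By Hoeffding's inequality and Lemma 3.1(b), the following hold w.o.p. for all blocks.

**(R1)** We have $|v_l|^2=\lambda_l+O(n^{-1/2}\log n)$. On $V$, the coordinates of $v_l$ have the signs of those of $u^l$, and their absolute values lie between $\rho/(2\sqrt n)$ and $1/\sqrt n$.

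**(R2)** We have $|\langle v_k,v_l\rangle|\le n^{-1/2}\log n$ for $k\ne l$.

**(R3)** The matrix with rows $v_l$ has norm at most $C(1+\sqrt{N/n})$.

**(R4)** Any two of the $2N+2$ vectors listed in $\mathcal C$ differ in at least $\rho n/(4m+2)$ positions of every cell.

Choose one cell as a *reserve*. The other cells form $m$ disjoint blocks $V_1,\dots,V_m$, with projections $\Pi_b$ and vectors $v_l^b$. Define

$$H(u)=\sum_l\lambda_l^{1-m}\prod_{b=1}^m\langle v_l^b,u\rangle,\qquad F(u)=\frac1m\sum_{b=1}^m|\Pi_bu|^2-H(u).$$

We use the reserve to correct $F$ at the points $u^k$. Repeated truncation of an error is a familiar idea, found for example in Lyubarskii and Vershynin (2010). Here the errors shrink so quickly that the rounds can use disjoint sets of columns of geometrically decreasing size.

**Lemma 4.2** *For every $\varepsilon>0$ and all sufficiently small $\alpha$, if $N\le\alpha n^{m-1}$, then w.o.p. there is a form $g$ with $\|g\|\le\varepsilon$ such that $g$ and $\nabla g$ vanish at multiples of $\mathbf 1$ and, for all $k$,*

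$$(F+g)(u^k)=0,\qquad \Big|\nabla(F+g)(u^k)+\Big(1-\frac2m\Big)\sum_bv_k^b\Big|_\infty\le\frac{\varepsilon}{\sqrt n}.\tag{5}$$

**Proof** *Step 1: the initial error.* Apply Lemma 3.2 to the pairs $(v_l^b,y_l^b)$, with the factor $\lambda_l^{1-m}$ absorbed into $v_l^1$. To verify (3), choose an index $j\ne b,b'$ and condition on the columns in $V_j$. Use Lemma 3.1(a) for the other $m-1$ blocks, with $\sigma_l=\lambda_l^{1-m}\langle v_l^j,y_k^j\rangle$ for $l\in\Lambda$ and $\sigma_l=0$ otherwise. By (R2) and (R3), condition (3) holds with $\gamma_0=C\sqrt\alpha$.

The quadratic part of $F$ and the $k$th term of $H$ can be evaluated at $u^k$ by (R1). We obtain $F(u^k)=O(n^{-1/2}\log n)$ and, coordinatewise,

$$\nabla F(u^k)=-\Big(1-\frac2m\Big)\sum_bv_k^b+o(n^{-1/2})+(X_0)_k,\qquad X_0=-\sum_{b\ge1}D^b .$$

For $\gamma\le1$, call a matrix $X$ *$\gamma$-small* if $|X|_\infty\le C_1\gamma n^{-1/2}\log n$ and if, when $\gamma>(\log n)^{-2}$, it also has a decomposition

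$$X=X'+X'',\qquad |X'|_\infty\le C_1\gamma^{1/2}n^{-1/2},\qquad\|X''\|_*\le C_1\gamma^{3/2}.\tag{6}$$

Here $C_1$ is $2m$ times the constant of Lemma 3.2, which we take to be at least 1. That lemma, with $\tau=\gamma_0^{-1/2}$, shows that $X_0$ is $\gamma_0$-small w.o.p.

*Step 2: linear factors from the reserve.* A *pairing* is a set of $q$ disjoint ordered pairs $(i,i')$ of columns. It defines a linear map $Y$ by $(Yu)_i=u_i-u_{i'}$ for each pair, with all other coordinates zero. We have $Y\mathbf 1=0$, $\|Y\|\le\sqrt2$ and $|Y^Ta|_\infty\le|a|_\infty$.

The vector $Yu^l$ is simple, and remains so after conditioning on the absolute values of its coordinates. If $q\ge\sqrt n$, then $|Yu^l|^2\ge\rho q/(2n)$ for all $l$ w.o.p. Whenever we use a new pairing, we condition on all previously used columns and on these absolute values. We put $a_l=Yu^l/|Yu^l|^2$, so that $\langle a_l,Yu^l\rangle=1$.

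Let $c_0=1/(14m^2(2m+1))$. The reserve has room for $m-1$ pairings of size $\lfloor c_02^{-t}n\rfloor$ for each $t\ge1$, and for $6m^2$ further pairings of size $\lfloor c_0n\rfloor$, all disjoint.

*Step 3: correcting the gradients.* Put $\gamma_{t+1}=\gamma_t^{5/4}$, and let $t_*$ be the first index with $\gamma_{t_*}\le(\log n)^{-2}$. Then $t_*=O(\log\log\log n)$, so all pairings used below have size at least $\sqrt n$.

Suppose that $t<t_*$, and that $X_t$ is $\gamma_t$-small, depends only on the columns used so far, and vanishes outside them. Choose a decomposition (6) with the last two properties as well. This is possible because replacing columns by zero increases neither norm. Set

$$W_l=-X''_l+\frac{\langle X''_l,u^l\rangle}{|v_l^1|^2}\,v_l^1 .$$

By (R1) and (R3),

$$\langle W_l,u^l\rangle=0,\qquad\|W\|_*\le C\gamma_t^{3/2},\qquad|X_t+W|_\infty\le C\gamma_t^{1/2}n^{-1/2}.\tag{7}$$

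Let $Y_2,\dots,Y_m$ be the maps of the pairings with index $t+1$, and define

$$g_{t+1}(u)=\sum_l\langle W_l,u\rangle\prod_{b=2}^m\langle a_l^b,Y_bu\rangle .$$

Under the conditioning of Step 2, the matrix $W$ and the normalizing factors are fixed. By Lemma 3.1(c), for each fixed $\Lambda$ the tensor $\sum_{l\in\Lambda}W_l\otimes a_l^2\otimes\dots\otimes a_l^m$ has w.o.p. norm at most

$$C2^{m(t+1)}\gamma_t^{3/2}\le\gamma_{t+1}.$$

The last inequality holds for all $t$ once $\gamma_0$ is small enough, since $\gamma_t=\gamma_0^{(5/4)^t}$. In particular $\|g_{t+1}\|\le C\gamma_{t+1}$.

Lemma 3.2 now applies with $\gamma=\gamma_{t+1}$. We take $a_l^1=W_l$, let $y_l^1$ be the restriction of $u^l$ to the previously used columns, and take $y_l^b=Y_bu^l$ for $b\ge2$. By (7), the $k$th term of $g_{t+1}$ has value zero and gradient $W_k$ at $u^k$. Hence w.o.p.

$$|g_{t+1}(u^k)|\le\gamma_{t+1}n^{-1/2}\log n,\qquad\nabla g_{t+1}(u^k)=W_k+(X_{t+1})_k,$$

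where $X_{t+1}=D^1+\sum_{b\ge2}D^bY_b$ is $\gamma_{t+1}$-small. This matrix depends only on the columns now used and vanishes outside them, so the induction continues.

Let $g'=g_1+\dots+g_{t_*}$. Then $\|g'\|\le C\gamma_0$, and the values of $F+g'$ at the $u^k$ are $O(n^{-1/2}\log n)$. Summing (7) and adding $X_{t_*}$, we see that the gradient error of $F+g'$ in (5) is at most $(C\gamma_0^{1/2}+o(1))n^{-1/2}$.

*Step 4: correcting the values.* Divide the remaining pairings into $6m$ families of $m$ each. For the $t$th family and $\beta\in\mathbb R^N$, put

$$G_t[\beta](u)=\sum_l\beta_l\prod_{b=1}^m\langle a_l^b,Y_bu\rangle .$$

Its vector of values at the $u^k$ is $\beta+K_t\beta$, for a matrix $K_t$. Suppose that $\beta$ depends only on earlier columns. Lemma 3.1(a) with $d=m$, and Lemma 3.2(a), give w.o.p.

$$\|G_t[\beta]\|\le C|\beta|_\infty,\quad|K_t\beta|_\infty\le n^{-1/3}|\beta|_\infty,\quad|\nabla G_t[\beta](u^k)|_\infty\le C|\beta|_\infty\frac{\log n}{\sqrt n}.\tag{8}$$

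Define $\beta^{(1)}=\beta$, $\beta^{(t+1)}=-K_t\beta^{(t)}$ and $S\beta=\sum_{t\le6m}G_t[\beta^{(t)}]$. The map $S$ is linear, and $S\beta$ has the values $(I-K)\beta$, where $K\beta=\beta^{(6m+1)}$.

Apply (8) along this recursion, starting from each coordinate unit vector and from $\beta=(-(F+g')(u^k))_k$. The entries of $K$ are then at most $n^{-2m}$ in absolute value. Thus $\beta'=(I-K)^{-1}\beta$ exists and $\sum_k|\beta'_k-\beta_k|\le|\beta|_\infty$. By linearity, $S\beta'$ has norm $o(1)$, and its gradients at the $u^k$ have entries $o(n^{-1/2})$. Its values there are exactly $\beta$.

Take $g=g'+S\beta'$. Each product in $g$ has at least two factors that vanish at multiples of $\mathbf 1$. All the assertions follow for small $\alpha$. $\square$

**Proof of Theorem 4.1 for $m\ge3$** Let $f$ be the sum of the polynomials $F+g$ over the $2m+1$ choices of the reserve. Let $Q$ be its quadratic part. Then $Q\ge0$, the difference $f-Q$ is a form, and $f$ vanishes at $x=0,\mathbf 1,r^1,\dots,r^N$. We shall choose small constants in the order $\tau,\theta,\varepsilon,\alpha$.

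We first record a uniform estimate. Let $\eta\in\{\tau,\theta\}$. W.o.p., for every reserve, every $b$, every $u_b\in n^{-1/2}\{0,\pm1\}^n$ and arbitrary $u_j$ ($j\ne b$),

$$\Big|\sum_{l:\ |\langle v_l^b,u_b\rangle|\le\eta|u_b|}\lambda_l^{1-m}\prod_{j=1}^m\langle v_l^j,u_j\rangle\Big|\le C(\sqrt\alpha+\eta)\prod_{j=1}^m|u_j| .\tag{9}$$

Indeed, condition on the columns in $V_b$ and use (R3). Then apply Lemma 3.1(a) to the other $m-1$ blocks for each of the $3^n$ choices of $u_b$.

*Points near $\mathcal C$.* Suppose that a point of the cube has the form $u=u^*+\Delta$, where $u^*$ corresponds to a member of $\mathcal C$ and $|\Delta|\le\tau$. The coordinates of $\Delta$ belong to $\{0,\pm n^{-1/2}\}$, so

$$|\langle v_l^b,\Delta\rangle|\le n^{-1/2}\sum_i|\Delta_i|=|\Delta|^2\le\tau|\Delta|\quad\text{for all } l.$$

By (9), the terms of order at least two in $\Delta$ in the expansion of $(f-Q)(u^*+\Delta)$ total at most $C(\sqrt\alpha+\tau+\varepsilon)|\Delta|^2$ in absolute value. There are three cases.

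1. Let $u^*=u^k$. Every nonzero $\Delta_i$ has the sign opposite to $u_i^k$, and every column lies in some block. By (5) and (R1), the linear term of $f$ is at least $(\rho/6-C\varepsilon)|\Delta|^2$ and at most $C|\Delta|^2$. Since $Q(\Delta)\ge0$, we obtain $c|\Delta|^2\le f(u)\le C|\Delta|^2$ when $\tau,\varepsilon,\alpha$ are small.

2. Let $u^*$ be a multiple of $\mathbf 1$. The linear term vanishes. For small $\tau$ we have $|\Pi_V\Delta|^2\ge\frac12\sum_{i\in V}\Delta_i^2$, so $Q(\Delta)\ge|\Delta|^2/(2m)$. Again $f(u)\ge c|\Delta|^2$.

3. Let $u^*=-u^k$. For even $m$, the polynomial $f$ is even and the first case applies. For odd $m$, we have $f(u)=2Q(u)-f(-u)\ge c-C\tau^2>0$ when $\tau$ is small.

Fix such a $\tau$.

*Points far from $\mathcal C$.* Let $x$ be any remaining point of the cube. For a block $V$, let $n\delta_V$ be the least Hamming distance on $V$ between $x$ and a member of $\mathcal C$. We claim that

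$$\max_V\delta_V\ge\delta_0:=\frac{\min(\rho/4,\tau^2)}{2m+1}.$$

Otherwise (R4) would force the nearest members for overlapping blocks to coincide. One member of $\mathcal C$ would then differ from $x$ in at most $\tau^2n$ positions, which is the case already treated.

Fix a reserve, and put $\chi_l^b=\langle v_l^b,u\rangle/|v_l^b|^2$. This number is the average of $x$ over the ones of $r^l$ in $V_b$, minus its average over the zeros of $r^l$ in $V_b$. Consequently $|\chi_l^b|\le1-\delta_{V_b}$. Comparing $x$ with $0$ and $\mathbf 1$ also gives $|\Pi_bu|^2\ge\delta_{V_b}/2$.

By (R1) and (R2), every set $\Lambda$ of at most $2\theta^{-2}+1$ indices satisfies the approximate Bessel inequality

$$\sum_{l\in\Lambda}|v_l^b|^2(\chi_l^b)^2\le(1+o(1))|\Pi_bu|^2.\tag{10}$$

Use (9) with $\eta=\theta$, $b=1$, $u_1=x/\sqrt n$, and the other arguments equal to $u$. Let $\Lambda$ be the set of indices omitted from that sum. Inequality (10), applied to subsets of $\Lambda$, shows that $|\Lambda|\le2\theta^{-2}$. By (R1) and the inequality between the arithmetic and geometric means,

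$$H(u)\le C(\sqrt\alpha+\theta)+\frac{1+o(1)}m\sum_b\sum_{l\in\Lambda}|v_l^b|^2|\chi_l^b|^m .$$

Since $m\ge3$, we have $|\chi_l^b|^m\le(1-\delta_{V_b})(\chi_l^b)^2$. So (10) yields

$$F(u)\ge\frac1{2m}\sum_b\delta_{V_b}^2-C(\sqrt\alpha+\theta)-o(1).$$

Every block occurs for some reserve. Hence

$$f(u)\ge\frac{\delta_0^2}{2m}-C(\sqrt\alpha+\theta+\varepsilon)-o(1),$$

which is positive when $\theta,\varepsilon,\alpha$ are small enough. $\square$

## 5 Exactness Below the Threshold

We need an interpolation property in degree $m-1$. The following lemma is a version of the echelon argument of Anari et al. (2018).

**Lemma 5.1** *Let $y^1,\dots,y^d\in\mathbb R^q$ have mutually independent coordinates, none of which takes any value with probability greater than $1-\rho$. If a fixed subspace $\mathcal L$ has dimension less than $(q/2)^d$, then*

$$\Pr(y^1\otimes\dots\otimes y^d\in\mathcal L)\le dq^{d-1}(1-\rho)^{q/2}.$$

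**Proof** We use induction on $d$. For $d=0$ the empty product is 1 and $\mathcal L=\{0\}$.

Write members of $\mathcal L^\perp$ as $(a_1,\dots,a_q)$, where the $a_i$ are tensors of order $d-1$. Let $\mathcal M_i$ consist of the components $a_i$ of those members for which $a_{i+1}=\dots=a_q=0$. Then $\sum_i\dim\mathcal M_i^\perp=\dim\mathcal L$. At least $q/2$ indices therefore satisfy $\dim\mathcal M_i^\perp<(q/2)^{d-1}$.

Apply the induction hypothesis to these spaces. Suppose that $y^2\otimes\dots\otimes y^d$ avoids all of them. For each of these indices $i$, membership in $\mathcal L$ then determines $y^1_i$ from the preceding coordinates of $y^1$. These equations hold together with probability at most $(1-\rho)^{q/2}$. A union bound completes the induction. $\square$

**Proof of Theorem 1.1** We may assume that $s$ is large. Let $n'$ be the largest multiple of $2m+1$ not exceeding $s-1$. Write $x$ for the first $n'$ coordinates of $z\in B$, and restrict the rows $r^k$ to these coordinates. If $c$ is small, Theorem 4.1 supplies a polynomial $f(x)$.

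Apply Lemma 5.1 to each row in turn, using $d=m-1$ disjoint pairings of size $\lfloor n'/(2d)\rfloor$. It shows that the tensors $Y_1r^k\otimes\dots\otimes Y_dr^k$ are linearly independent. Hence there are polynomials $h_1,\dots,h_N$ of degree $m-1$ with

$$h_k(r^l)=\delta_{kl},\qquad h_k(0)=h_k(\mathbf 1)=0,\qquad h_k(\mathbf 1-x)=(-1)^{m-1}h_k(x).$$

The polynomials $f$ and $h_k$ do not depend on the weights, and they exist except with probability at most $C/s$.

Let $\nu$ be feasible. Since $\int f\,d\nu=\int f\,d\mu=0$, the $x$-marginal of $\nu$ is supported on $\mathcal C$. Each $r^k$ is nonconstant, so there is a difference $\ell_k(x)=x_i-x_{i'}$ with $\ell_k(r^k)=1$. On $\mathcal C$, the polynomials

$$\tfrac12h_k(1+\ell_k)\qquad\text{and}\qquad\tfrac12(-1)^{m-1}h_k(1-\ell_k)$$

are the indicators of $r^k$ and $\mathbf 1-r^k$. Together with $1$ and $x_1$ they span all functions on $\mathcal C$. Their degrees are at most $m$, so $\nu$ and $\mu$ have the same $x$-marginal.

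On the support of this marginal, $h_0=1-\sum_kh_k$ is the indicator of $x=0$. For every remaining coordinate $z_j$ we have

$$\int z_jh_0\,d\nu=\int z_jh_0\,d\mu=0.$$

Thus $x=0$ implies $z=0$ on the support of $\nu$. The objective value is therefore $1-w_0=P(A_1\cup\dots\cup A_n)$.

Finally let $s=n$. If $w_k>0$, the moment $\int z_jh_k\,d\nu$ fixes the conditional mean of the binary variable $z_j$ given $x=r^k$. That mean is 0 or 1, so it determines $z_j$. Hence $\nu=\mu$. $\square$

## 6 Comparison with the Aggregated Bounds

We show that above the threshold no nonnegative polynomial can be unusually small, on average, at the rows. The first step is an estimate for Gaussian tensors.

**Lemma 6.1** *Consider $m$ disjoint sets of $s$ variables. Let $\mathcal G$ consist of the multilinear polynomials $F$ of degree at most $m$ that are nonnegative on $[-1,1]^{ms}$ and whose coefficient vector has Euclidean norm at most 1. Let $F^\circ$ be the tensor of coefficients of the monomials with one variable from each set. If the tensor $G$ has independent standard normal entries, then*

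$$\mathbb E\sup_{F\in\mathcal G}\langle F^\circ,G\rangle\le Cs^{(m-1)/2}.$$

**Proof** We use the following identities for jointly normal standard variables $a,b$ with correlation $K$:

$$\mathbb E[\sin a\sin b]=e^{-1}\sinh K,\qquad \mathbb E[a\sin b]=e^{-1/2}K.$$

Let $m=2$ and $\kappa=\|G\|+\sqrt s$. Given $G$, take two jointly normal standard vectors with cross-covariance $-G/\kappa$, and evaluate $F$ at their coordinatewise sines. Nonnegativity of the mean gives $\sum F^\circ_{ij}\sinh(G_{ij}/\kappa)\le e$. As $|\sinh t-t|\le|t|^3$ for $|t|\le1$, we get

$$\langle F^\circ,G\rangle\le e\kappa+s^{-1}\Big(\sum G_{ij}^6\Big)^{1/2}.$$

The right side has expectation at most $C\sqrt s$.

Let $m\ge3$. Give the variables of the last $m-1$ sets independent uniform signs $y=(y^2,\dots,y^m)$. Give those of the first set the values

$$t_i=-\sin T_i(y),\qquad T_i(y)=s^{-(m-1)/2}G(e_i,y^2,\dots,y^m).$$

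Write $t_I$ and $y_J$ for products over sets of variables. For $|I|+|J|\le m$ and $|I|\ne1$, let $M_{I,J}=\mathbb E_y[t_Iy_J]$. For $I=\{i\}$, let $M_{I,J}=\mathbb E_y[(t_i+e^{-1/2}T_i)y_J]$. The inequality $\mathbb E_yF(t,y)\ge0$ gives

$$e^{-1/2}s^{-(m-1)/2}\langle F^\circ,G\rangle\le\Big(\sum M_{I,J}^2\Big)^{1/2}.$$

It suffices to show that $\mathbb E\sum M_{I,J}^2\le C$. The terms with $I=\emptyset$ contribute 1.

The $T_i$ are independent Gaussian processes with covariance $K(y,y')=\prod_{b\ge2}(\langle y^b,y'^b\rangle/s)$. For $|I|=j\ge1$, therefore,

$$\mathbb EM_{I,J}^2=\mathbb E_{y,y'}[\psi_j(K)\,y_Jy'_J],$$

where $\psi_1(K)=e^{-1}(\sinh K-K)$ and $\psi_j(K)=(e^{-1}\sinh K)^j$ for $j\ge2$. The coefficient of $K^p$ in $\psi_j$ lies between 0 and $j^p/p!$. It vanishes for $p<j$, and for $p<3$ when $j=1$. Since $m\ge3$, every power that occurs satisfies $(m-1)(p-1)\ge j$.

Draw $p$ variables independently and uniformly from each of the last $m-1$ sets. The sum $\sum_{|J|\le m-j}\mathbb E[K^py_Jy'_J]$ is the probability that at most $m-j$ variables are drawn an odd number of times. On this event, the number of draws that repeat an earlier draw is at least

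$$\frac{(m-1)p-(m-j)}2\ge j-\frac12,$$

and hence at least $j$. The probability of this is at most $(mp^2/s)^j$. There are at most $s^j$ sets $I$ of size $j$, and $\sum_pj^p(mp^2)^j/p!\le C$. The assertion follows. $\square$

We shall use two published estimates. First, a polynomial $f$ of degree at most $m$ in independent Bernoulli variables with parameters in $[\rho,1-\rho]$ satisfies

$$(\mathbb Ef^2)^{1/2}\le C\,\mathbb E|f|\tag{11}$$

(O'Donnell (2014), Chapter 10). Second, let $X$ be a centered Gaussian $d_1\times d_2$ matrix, and let $v^2$ be the norm of the covariance matrix of its entries. Then

$$\mathbb E\|X\|^2\le C\big(\|\mathbb EXX^T\|+\|\mathbb EX^TX\|+v^2\log^3(d_1+d_2)\big).\tag{12}$$

This is the bound of Bandeira, Boedihardjo and van Handel (2023), combined with the equivalence of the first two moments of a Gaussian norm.

Fix a subdivision into $s\ge1$ groups and a density in $[\rho,1-\rho]$. Let $\pi$ be the corresponding product of binomial distributions on $B$, and let $z^1,\dots,z^N$ be independent with distribution $\pi$. Put

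$$\mathcal F=\Big\{f\in\mathcal P:f\ge0,\ \int f\,d\pi=1\Big\}.$$

**Lemma 6.2** *If $N\ge s^{m-1}$ and the $\epsilon_k$ are independent uniform signs, then*

$$\mathbb E\sup_{f\in\mathcal F}\sum_k\epsilon_kf(z^k)\le C\sqrt{Ns^{m-1}}.$$

**Proof** Expand $f$ in products of the orthonormal polynomials of the coordinates. By (11), the coefficient vector has norm at most $C$. Let $\xi_j$ be the standardized $j$th coordinate. Apart from the products $\xi_I$ with $|I|=m$, there are at most $Cs^{m-1}$ basis functions. Their contribution satisfies the stated bound by the Cauchy–Schwarz inequality. It remains to treat the coefficients $f_I$ of the $\xi_I$.

Color the coordinates at random with $m$ colors. A given $m$-set receives all colors with probability $m!/m^m$. By Jensen's inequality, at the cost of a constant factor we may fix a coloring and keep only such sets. Pad each color class to size $s$, and let $f^\circ$ be the resulting tensor of coefficients.

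Apply (C1) to the centered Bernoulli summands of each $\xi_j(z^k)$. We are left to estimate

$$\mathbb E\sup_f\Big\langle f^\circ,\sum_kg_k^1\otimes\dots\otimes g_k^m\Big\rangle,$$

where the $g_k^b\in\mathbb R^s$ are independent standard normal vectors. Let $X_j$ be the matrix with rows $g_k^1\otimes\dots\otimes g_k^j$. Conditioning on $X_{m-1}$ and using (C2), we bound the last expectation by

$$\mathbb E\|X_{m-1}\|\cdot\mathbb E\sup_f\langle f^\circ,G\rangle.\tag{13}$$

For the first factor, suppose initially that $N=s^{m-1}$. Given $X_{j-1}$, with rows $\varphi_k$, the three norms in (12) for $X_j$ are $s\max_k|\varphi_k|^2$, $\|X_{j-1}\|^2$ and $v^2=\max_k|\varphi_k|^2$. Gaussian tail bounds give $\mathbb E\max_k|\varphi_k|^2\le Cs^{j-1}$. Thus

$$\mathbb E\|X_j\|^2\le C(s^j+\mathbb E\|X_{j-1}\|^2),\qquad \|X_0\|^2=N,$$

and $\mathbb E\|X_{m-1}\|^2\le CN$. Splitting the rows into batches gives the same bound for larger $N$.

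For the second factor, (11) gives $\int|\xi_j|\,d\pi\ge c$. By centering and rescaling $\operatorname{sign}\xi_j$, we obtain functions $h_j(z_j)$ with

$$|h_j|\le1,\qquad \int h_j\,d\pi=0,\qquad \int h_j\xi_j\,d\pi=\eta,$$

where $\eta\ge c$ is the same for all $j$. The polynomial

$$F(t)=\int f\prod_j(1+t_jh_j)\,d\pi$$

is multilinear, has degree at most $m$, and is nonnegative on $[-1,1]^s$. Its coefficient vector has norm at most $C$, because the products $h_I$ are orthogonal and have norm at most 1. Also $F^\circ=\eta^mf^\circ$. Lemma 6.1 bounds the second factor of (13) by $Cs^{(m-1)/2}$. $\square$

We pass to a lower bound for sample means by truncation, in the manner of Koltchinskii and Mendelson (2015).

**Lemma 6.3** *Let $0<\delta<1$ and $N\ge C\delta^{-2}s^{m-1}$. With probability at least $1-e^{-c\delta^4N}$, every nonnegative $f\in\mathcal P$ satisfies*

$$\frac1N\sum_kf(z^k)\ge(1-\delta)\int f\,d\pi .$$

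**Proof** We may assume $f\in\mathcal F$. By (11), the truncation $\tilde f=\min(f,M)$, with $M=C/\delta$, has mean at least $1-\delta/3$. Put

$$\Xi=\sup_{f\in\mathcal F}\Big(\int\tilde f\,d\pi-\frac1N\sum_k\tilde f(z^k)\Big).$$

Symmetrization, contraction and Lemma 6.2 give $\mathbb E\Xi\le C\sqrt{s^{m-1}/N}\le\delta/3$. Changing one $z^k$ changes $\Xi$ by at most $M/N$. The bounded differences inequality gives $\Xi\le2\delta/3$ with the stated probability. $\square$

**Proof of Theorem 1.2** Put $\delta=\varepsilon/2$, and apply Lemma 6.3 to each class of rows.

(a) Let $\pi$ be the distribution belonging to one class. Positivity of the weights gives a number $\theta>0$ such that $\int f\,d\mu\ge\theta\int f\,d\pi$ for all nonnegative $f\in\mathcal P$. By Farkas' lemma, there is a feasible solution $\theta\pi+\nu'$ with $\nu'\ge0$. It is positive at every point of $B$.

Consider the signed measure that gives mass $(-1)^{|I|}$ to the incidence vector of each $I\subset\{1,\dots,m+1\}$. Its image on $B$ annihilates $\mathcal P$ and has mass 1 at the origin. Adding a small multiple of it preserves feasibility and changes the objective value.

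(b) Let $\bar\mu$ be the measure obtained from $\mu$ by replacing the point mass of each row by the distribution $\pi$ of its class, with the same weight. Since the weights are constant on the classes,

$$\int f\,d\mu\ge(1-\delta)\int f\,d\bar\mu\qquad(f\in\mathcal P,\ f\ge0).\tag{14}$$

We also need an upper estimate for polynomials of the row sum. In a given class, consider the sample means of the orthonormal polynomials of degrees $1,\dots,m$ of the row sum. The sum of their squares has expectation at most $m/N_0$. By Markov's inequality and (11), except with probability $C/(\delta^2N_0)$, every polynomial of degree at most $m$ that is nonnegative on $\{0,\dots,n\}$ has sample mean at most $1+\delta$ times its expectation. Assume this for every class.

Let $\nu$ be a feasible solution of the binomial moment problem. Spread its mass at $t$ uniformly over the 0–1 vectors with $t$ ones, and let $\tilde\nu$ be the image of this distribution on $B$. For $f\in\mathcal P$, let $f^{\rm sym}(t)$ be the average of $f$ over those vectors. This is a polynomial in $t$ of degree at most $m$. With $r^0=0$, we obtain for $f\ge0$

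$$\int f\,d\tilde\nu=\int f^{\rm sym}d\nu=\sum_{k=0}^Nw_kf^{\rm sym}\Big(\sum_ir_i^k\Big)\le(1+\delta)\int f\,d\bar\mu .\tag{15}$$

By (14) and (15), the functional $f\mapsto\int f\,d\mu-(1-\varepsilon)\int f\,d\tilde\nu$ is nonnegative on nonnegative $f$. It does not depend on the choice of $\nu$. Represent it by a measure $\nu'\ge0$. Then $(1-\varepsilon)\tilde\nu+\nu'$ is feasible in (1) for every such $\nu$. Taking the minimizing and the maximizing $\nu$ proves (b).

The total failure probability is at most $J(e^{-c\delta^4N_0}+C/(\delta^2N_0))$. Only the first term concerns the subdivision. There are at most $s^n$ subdivisions, so a union bound proves the last assertion. $\square$

**Proof of Corollary 1.3** Take $s=n$, $w_0=0$ and $w_k=1/N$. Below the threshold, Theorem 1.1 says that the barycenter of the chosen vertices has a unique representation as a convex combination of vertices. The smallest face containing it is therefore a simplex with exactly those vertices. Above the threshold, Lemma 6.3 shows that no nonzero nonnegative member of $\mathcal P$ vanishes at all the rows. Thus no proper face contains the chosen vertices. $\square$

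## 7 An Example

The gap in Theorem 1.2(b) can stay bounded away from zero for every fixed $m$. Take $m+1$ classes of equal size with distinct fixed densities $\theta_1,\dots,\theta_{m+1}$. Give $\omega_0$ the weight $1/(m+2)$, and give all other elementary events equal weights. Let $n,N\to\infty$.

By Lemma 6.3 with $s=1$, with probability tending to 1 the binomial moment problem has a feasible solution

$$\frac1{2(m+2)}\sum_{j=0}^{m+1}\operatorname{Bin}(n,\theta_j)+\nu',\qquad\theta_0=0,\quad\nu'\ge0 .$$

Let $d_0,\dots,d_{m+1}$ be the coefficients of the divided difference at the nodes $\theta_j$. The signed measure $\sum_jd_j\operatorname{Bin}(n,\theta_j)$ annihilates polynomials of degree at most $m$, and its mass at zero tends to $d_0\ne0$. A fixed small multiple of it can be added to the solution above. Hence $U_1-L_1$ stays above a positive constant.

For these events, with probability tending to 1, the Boolean problem removes the whole gap when $N\le cn^{m-1}$. It removes only a vanishing fraction of the gap when $N/n^{m-1}\to\infty$.

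## 8 Conclusions

For random systems of events of a common density, the value of a subdivision into $s$ groups is governed by the ratio $N/s^{m-1}$. When this ratio is small, an explicit partially disaggregated problem gives the exact probability of the union. When it is large and the weights are equal, a subdivision fixed in advance improves little on the binomial moment problem. Raising the order $m$ by one multiplies the threshold by a factor of order $s$.

The results assume a fixed order and densities bounded away from 0 and 1. They locate the threshold only up to constant factors, and exactness is proved for the subdivision of Theorem 1.1, not for groups of equal size. They also give no polynomial algorithm for the whole range $N\le cn^{m-1}$: the exact program has size polynomial in $n$ when $N=O((\log n)^{m-1})$.

## References

[1] Anari, N., C. Daskalakis, W. Maass, C. Papadimitriou, A. Saberi and S. Vempala (2018). Smoothed analysis of discrete tensor decomposition and assemblies of neurons, *Advances in Neural Information Processing Systems*, **31**.

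[2] Bandeira, A.S., M.T. Boedihardjo and R. van Handel (2023). Matrix concentration inequalities and free probability, *Inventiones Mathematicae*, **234**, 419–487.

[3] Boros, E., and J. Lee (2026). Boole's probability bounding problem, linear programming aggregations, and nonnegative quadratic pseudo-Boolean functions, *Mathematics of Operations Research*, **51**, 134–148.

[4] Boros, E., A. Scozzari, F. Tardella and P. Veneziani (2014). Polynomially computable bounds for the probability of the union of events, *Mathematics of Operations Research*, **39**, 1311–1329.

[5] Hailperin, T. (1965). Best possible inequalities for the probability of a logical function of events, *American Mathematical Monthly*, **72**, 343–359.

[6] Kahle, T. (2010). Neighborliness of marginal polytopes, *Beiträge zur Algebra und Geometrie*, **51**, 45–56.

[7] Kaski, P., H. Mannila and C.K. Mohapatra (2026). Optimal union probability interval is NP-hard, *ESA 2026*; arXiv:2605.03556.

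[8] Kivva, B., and A. Potechin (2020). Exact nuclear norm, completion and decomposition for random overcomplete tensors with degree-4 SOS, arXiv:2011.09416.

[9] Koltchinskii, V., and S. Mendelson (2015). Bounding the smallest singular value of a random matrix without concentration, *International Mathematics Research Notices*, 12991–13008.

[10] Krotov, D., and J.J. Hopfield (2016). Dense associative memory for pattern recognition, *Advances in Neural Information Processing Systems*, **29**.

[11] Luh, K. (2026). Linear independence of random Boolean tensor powers at the dimension threshold, arXiv:2609.23858.

[12] Lyubarskii, Yu., and R. Vershynin (2010). Uncertainty principles and vector quantization, *IEEE Transactions on Information Theory*, **56**, 3491–3501.

[13] Newman, C.M. (1988). Memory capacity in neural network models: rigorous lower bounds, *Neural Networks*, **1**, 223–238.

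[14] Odlyzko, A.M. (1988). On subspaces spanned by random selections of ±1 vectors, *Journal of Combinatorial Theory, Series A*, **47**, 124–133.

[15] O'Donnell, R. (2014). *Analysis of Boolean Functions*, Cambridge University Press.

[16] Prékopa, A. (1988). Boole–Bonferroni inequalities and linear programming, *Operations Research*, **36**, 145–162.

[17] Prékopa, A., and L. Gao (2005). Bounding the probability of the union of events by aggregation and disaggregation in linear programs, *Discrete Applied Mathematics*, **145**, 444–454.

[18] Prékopa, A., B. Vizvári, G. Regős and L. Gao (2001). Bounding the probability of the union of events by the use of aggregation and disaggregation in linear programs, *RUTCOR Research Report* 4-2001.

[19] Vershynin, R. (2018). *High-Dimensional Probability*, Cambridge University Press.
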